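\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}

\title{The Optimal Cost of Privacy Accounting,\\ With and Without Natural Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privacy accountant bounds the privacy profile of a composition of $k$ mechanisms, up to an error $\eta$ in $\eps$ and an error $\gamma$ in $\delta$. The fastest known accountants take time about $k/\eta$, under a condition on the tails of the privacy loss. We determine the optimal cost for \emph{arbitrary} mechanisms, up to logarithmic factors. Our accountant returns a dominating pair in time $\tO(k/\sqrt\eta)$ and memory $\tO(1/\sqrt\eta)$, and in time $\tO(1/\sqrt\eta)$ for self-composition. It is randomized, but it never understates the privacy loss. We prove matching lower bounds when mechanisms are given by their privacy profiles.

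We also determine the cost of \emph{natural} composition, in which the state obeys an exact composition rule, as in R\'enyi DP. Whatever the rule, a continuous state needs $\widetilde\Theta(1/\eta)$ numbers when $\gamma\le\eta^3$. With no error in $\eps$, it needs $\widetilde\Theta(\gamma^{-1/2})$ numbers if randomization is allowed and $\widetilde\Theta(\gamma^{-2/3})$ if not. Values of the characteristic function attain all three bounds, with no assumption on its decay. This answers a question of Zhu, Dong and Wang.
\end{abstract}

\section{Introduction}

Systems that use differential privacy (DP) \cite{dmns} are built from many randomized steps, and the guarantee they report is the one that an \emph{accountant} can certify for the composition. Two kinds of accountants are in wide use. The moments accountant and R\'enyi DP \cite{abadi,mironov} keep a short vector for each mechanism and add these vectors. This is cheap, but the resulting $(\eps,\delta)$ guarantee is not tight. Numerical accountants \cite{sommer,koskela,gopi,ghazi} convolve discretized privacy loss distributions (PLDs). They can be made arbitrarily tight, at a cost that grows with the accuracy.

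Zhu, Dong and Wang \cite{zdw} brought the two together. They showed that every mechanism has a tightly dominating pair, that such pairs compose adaptively, and that the characteristic function of the privacy loss represents a pair without loss while composing by multiplication. A function is an infinite object, however, and they left open how to control the number of quadrature points when it does not decay. Behind this lie two general questions. How much does tight accounting have to cost? And does an exact composition rule make it more expensive?

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Running time, for $\gamma\le\eta$ & $k$-fold self-composition & $k$ different mechanisms\\
\midrule
Gopi, Lee and Wutschitz \cite{gopi} & $\sqrt k/\eta$ & $k^{3/2}/\eta$\\
Ghazi, Kamath, Kumar and Manurangsi \cite{ghazi} & $\eps_{\rm up}/\eta$ & $k\,\eps_{\rm up}/\eta$\\
Theorem~\ref{thm:main} & $1/\sqrt\eta$ & $k/\sqrt\eta$\\
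Lower bound (Theorem~\ref{thm:lower}) & $1/\sqrt\eta$ & $k/\sqrt\eta$\\
\bottomrule
\end{tabular}
\caption{Costs up to factors polynomial in logarithms and in the range of $\eps$. The tail parameter $\eps_{\rm up}$ can be of order $\sqrt k$ when a single step occasionally has constant privacy loss.}
\end{table}

We answer both questions. Our contributions are as follows.
\begin{enumerate}
\item We give an accountant that is quadratically faster in the accuracy than earlier ones and assumes nothing about the mechanisms (Theorem~\ref{thm:main}). Its time and memory are optimal up to logarithmic factors, for every $k$ (Theorem~\ref{thm:lower}).
\item We show that $\tO(\min\{\eta^{-1},\gamma^{-1/2}\})$ values of the characteristic function suffice for every composition, of any length. The frequencies are drawn at random before any mechanism is seen. With fixed frequencies, $\tO(\min\{\eta^{-1},\gamma^{-2/3}\})$ values suffice (Theorem~\ref{thm:natupper}).
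\item We prove that no continuous representation with an exact composition rule does better (Theorem~\ref{thm:natlower}). This holds for all $\eta,\gamma$ if the range of $\eps$ is at least $\log(1/\eta)$, and for a constant range if $\gamma\le\eta^3$ or $\eta\le\gamma$. In the usual regime of tiny $\gamma$, natural composition therefore \emph{squares} the required memory.
\end{enumerate}

\textbf{Related work:} Exact optimal composition is $\#$P-complete, and Murtagh and Vadhan \cite{mv} gave a polynomial-time approximation. FFT accountants were introduced in \cite{koskela} and accelerated in \cite{gopi,ghazi}. We use the error criterion of the last two papers. We also compose along a binary tree, as in \cite{ghazi}, and use the connect-the-dots discretization of Doroshenko et al.\ \cite{ctd}. Recent work gives a multiscale FFT for random allocation, with time nearly linear in the inverse accuracy \cite{fs}, and prunes quadrature nodes for the discrete Gaussians of the U.S. Census \cite{ssw}. Algorithms for the total variation distance of product distributions \cite{fll,abg} approximate the single value $\delta(0)$; the first of these also sparsifies likelihood ratios. Additive statistics of distributions and of experiments are classified in \cite{mattner,mpst}. Our lower bound is quantitative and does not assume additivity.

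Several ideas come from other areas. A convex function can be approximated to error $n^{-2}$ with $n$ linear pieces \cite{rote}. Random aliasing underlies sparse Fourier transforms and sparse convolution \cite{hikp,bfn}, and taking the least of several overestimates is the principle of the Count-Min sketch \cite{cm}. The rate $n^{-3/2}$ for $n$-term trigonometric approximation of a corner, and for the related Sobolev widths, goes back to Ismagilov, Kashin and Maiorov \cite{ismagilov,kashin,maiorov}. Math\'e \cite{mathe} showed that randomization improves such rates. The determinant argument in Lemma~\ref{lem:kernel} is the one used for online leverage scores \cite{cmp}.

\section{Notation and preliminaries}

\textbf{Symbols.} The letters $C,c$ denote positive absolute constants that may change between occurrences. We count operations on real numbers, including elementary functions, rounding and uniform sampling, at unit cost. Fourier transforms are $\hat g(\omega)=\int g(u)e^{-i\omega u}du$.

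\textbf{Dominating pairs and PLDs.} The \emph{privacy profile} of a pair $(P,Q)$ is $\delta(t)=\sup_S\{P(S)-e^tQ(S)\}$, for $t\in\R$. The pair \emph{dominates} a mechanism if its profile is everywhere at least that of the output distributions on any two neighboring datasets. If $(P_i,Q_i)$ dominates the $i$th mechanism for every value of the earlier outputs, then $(\prod P_i,\prod Q_i)$ dominates the adaptive composition \cite{zdw}.

The PLD $\mu$ of a pair is the law of $\log(dP/dQ)$ under $P$, restricted to finite values. For a measure $\mu$ on $\R$ write
\[
d\mu_Q=e^{-x}d\mu,\qquad p(\mu)=\mu(\R),\qquad q(\mu)=\mu_Q(\R),\qquad \phi_\mu(z)=\int e^{izx}d\mu(x).
\]
We call $q(\mu)$ the $Q$-mass. A measure is a PLD exactly when $p(\mu),q(\mu)\le1$, since two extra outcomes can carry the missing masses. Its profile is $\delta_\mu=1-U_\mu$, where
\begin{equation}\label{eq:U}
U_\mu(t)=\int\min\{1,e^{t-x}\}\,d\mu(x)=\mu((-\infty,t])+e^t\mu_Q((t,\infty)).
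\end{equation}
The function $U_\mu$ is nondecreasing, concave as a function of $e^t$, and at most $\min\{p(\mu),e^tq(\mu)\}$. Profiles are $1$-Lipschitz. Products of pairs correspond to convolutions of PLDs, and
\begin{equation}\label{eq:conv}
U_{\mu*\nu}(t)=\int U_\mu(t-y)\,d\nu(y).
\end{equation}

Write $\mu\preceq_\xi\nu$ if $\delta_\mu(t)\le\delta_\nu(t)+\xi(1+e^t)$ for all $t$, and omit $\xi$ when it is zero. We use three elementary facts.
\begin{itemize}
\item[(F1)] If $\mu_i\preceq_{\xi_i}\nu_i$ are PLDs, then $\mu_1*\dots*\mu_k\preceq_{\sum\xi_i}\nu_1*\dots*\nu_k$. This follows from \eqref{eq:conv} by replacing one factor at a time.
\item[(F2)] \emph{Deleting} a part $\sigma\le\mu$ gives $\mu\preceq\mu-\sigma\preceq_\xi\mu$, with $\xi=\min\{p(\sigma),q(\sigma)\}$.
\item[(F3)] \emph{Spreading} a measure $\sigma$ on $[u,v]$ means replacing it by the measure on $\{u,v\}$ with the same $p$ and $q$. This leaves $U_\sigma$ unchanged outside $(u,v)$ and replaces it inside by its chord in the variable $e^t$. The decrease is between $0$ and $(v-u)U_\sigma(t)$, because the chord is at least $U_\sigma(u)\ge e^{u-t}U_\sigma(t)$.
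\end{itemize}

\begin{definition}[Accountant]
Fix $R\ge1$, $\eta\in[0,1]$ and $\gamma,\beta\in(0,1/2]$. An accountant receives PLDs $\mu_1,\dots,\mu_k$ through oracles for their profiles. It returns a self-contained description of a function $\tilde\delta$. Let $\mu=\mu_1*\dots*\mu_k$. The accountant is \emph{sound} if $\tilde\delta\ge\delta_\mu$ on $[0,R]$ for every input and every value of its random seed. It is \emph{accurate} if, for every input, with probability at least $1-\beta$,
\begin{equation}\label{eq:acc}
\tilde\delta(\eps)\le\delta_\mu(\eps-\eta)+\gamma\qquad\text{for all }\eps\in[0,R].
\end{equation}
\end{definition}

The notation $\tO$ hides factors polynomial in $R+\log(k/(\beta\gamma))$. It hides nothing that depends on the mechanisms.

\section{Motivation}

A profile is convex in $e^\eps$, so one expects about $\eta^{-1/2}$ well-placed knots to describe it. Computing with so few knots meets two obstacles.

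\textbf{Errors accumulate.} If each of $k$ factors is approximated with error $\eta$, the general bound for their composition is $k\eta$. In self-composition the same error is repeated $k$ times, so there is no independence to exploit. We need a notion of error that does not grow under convolution.

\textbf{Atoms defeat grids and truncated quadrature.} If a heavy atom lies in the middle of a grid cell of width $h$, then every dominating PLD on the grid has error of order $h$. A uniform grid thus needs about $1/\eta$ points. Adaptive knots avoid this, but directly convolving two sets of $\eta^{-1/2}$ irregular knots again takes time $1/\eta$. The same problem appears in the Fourier domain. The inversion integral for $\delta$ has an integrand of size $|\phi(\omega)|/\omega^2$. For randomized response $|\phi|$ does not decay, and the tail beyond frequency $n$ has absolute integral of order $1/n$.

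\textbf{Summary.} We measure errors by a \emph{dilation} of the privacy loss, which commutes with composition. We then invert the characteristic function with a random rule that has error about $n^{-2}$ and always errs on the safe side.

\section{Main results}

\subsection{Dilation of dominating pairs}

For $a\in(0,1]$ and a nonzero, compactly supported PLD $\mu$, let $T_a\mu$ be the image of $\mu$ under
\[
x\mapsto(1+a)x+\kappa(\mu),\qquad \kappa(\mu)=\log\frac{\int e^{-ax}d\mu_Q}{q(\mu)}.
\]
Set $T_a0=0$. The shift $\kappa$ preserves the $Q$-mass.

\begin{lemma}[Dilation]\label{lem:dil}
Let $\mu,\nu$ be compactly supported PLDs.
\begin{enumerate}
\item[\rm(1)] $T_a\mu$ is a PLD, and $T_a(\mu*\nu)=T_a\mu*T_a\nu$.
\item[\rm(2)] If $w\in[0,1]$ and $\mu_Q$ gives mass at least $m\ge0$ to each of $(-\infty,t-w]$ and $[t+w,\infty)$, then $U_\mu(t)-U_{T_a\mu}(t)\ge awme^t/2$.
\item[\rm(3)] Let $B\ge R$ and $2aB\le1$. If $\nu$ is a convolution of any number of PLDs supported in $[-2B,2B]$, then $\delta_{T_a\nu}(t)\le\delta_\nu(t-CaB^3)+e^{R-B}$ for all $t\le R$.
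\end{enumerate}
\end{lemma}

Part (2) gives each factor room for approximation. By parts (1) and (3), all factors can use this room at once, at a cost that does not depend on how many there are. The proof is in Appendix~\ref{app:dil}.

\subsection{One-sided quadrature for characteristic functions}

Call $F:[-1,1]\to\R$ a \emph{hinge} if $F(u)=\lambda|u|+G(u)$, where $0\le\lambda\le1$, $|G|,|G'|\le1$, and $G'$ is $1$-Lipschitz. An \emph{exponential sum} is a real-valued function $\sum_\omega c_\omega e^{i\omega u}$ with finitely many real frequencies. Its integral against any translate of a measure is determined by the characteristic function at those frequencies.

\begin{lemma}[One-sided quadrature]\label{lem:quad}
Let $F$ be a hinge and $n\ge2$ an integer.
\begin{enumerate}
\item[\rm(1)] In $O(n\log n)$ operations one can sample an exponential sum $\tilde F$ whose frequencies lie in $O(\log n)$ arithmetic progressions of length $O(n)$. It always satisfies $\tilde F\ge F$ on $[-1,1]$ and $|\tilde F|\le C$ on $\R$. For each $u\in[-1,1]$, $\E\tilde F(u)\le F(u)+Cn^{-2}\log n$.
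\item[\rm(2)] There is an exponential sum $\tilde F$ with $O(n\log n)$ frequencies such that $|\tilde F|\le C$ on $\R$ and $F\le\tilde F\le F+Cn^{-3/2}\log n$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

The proof writes the corner of $F$ as a sum of \emph{nonnegative} band-limited bumps, and periodizes each bump with a random period. Aliasing can then only increase the result.

This gives fast convolution on irregular supports. Let $\rho$ be a measure on $[u,v]$. A \emph{cover} of $\rho$ is a measure $\rho'$ on $[u,v]$ with $U_{\rho'}\le U_\rho$, with equality outside $(u,v)$. It is an \emph{$a$-cover} if also
\[
U_\rho(t)-U_{\rho'}(t)\le a\,(v-u)\,e^tq(\rho)\qquad\text{for all }t\in(u,v).
\]

\begin{lemma}[Fast convolution]\label{lem:block}
Let $\sigma,\sigma'$ have at most $N$ atoms each, and let $\sigma*\sigma'$ be carried by a given interval of length at most $1$. Let $a,\beta\in(0,1/2]$. In time $(N+a^{-1/2})\,\mathrm{polylog}(N/(a\beta))$ one can compute a cover of $\sigma*\sigma'$ with $a^{-1/2}\,\mathrm{polylog}(1/(a\beta))$ atoms. With probability at least $1-\beta$, it is an $a$-cover.
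\end{lemma}

Both lemmas are proved in Appendix~\ref{app:quad}.

\subsection{An optimal accountant}

Algorithm~\ref{alg} cuts each PLD into $\tO(1)$ \emph{pieces}, first at dyadic quantiles and then at dyadic distances from those quantiles. The cuts are placed so that the error of each cover fits in the room given by Lemma~\ref{lem:dil}(2). Appendix~\ref{app:main} specifies the pieces and the parameters.

\begin{algorithm}[H]
\caption{Dilation accountant}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} profiles of $\mu_1,\dots,\mu_k$, padded with trivial mechanisms so that $k$ is a power of two.
\STATE Replace each $\mu_i$ by a sum of covers of its pieces.
\WHILE{more than one measure remains}
\STATE Group the measures into consecutive pairs $(\mu,\mu')$.
\STATE For each piece $\sigma$ of $\mu$ and each piece $\sigma'$ of $\mu'$, cover $\sigma*\sigma'$ using Lemma~\ref{lem:block}.
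\STATE Replace each pair by the sum of its covers.
\ENDWHILE
\STATE \textbf{Return} the remaining measure $\tilde\mu$ and its profile $\tilde\delta=\delta_{\tilde\mu}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:main}
For arbitrary PLDs $\mu_1,\dots,\mu_k$, Algorithm~\ref{alg} always returns a PLD $\tilde\mu\succeq\mu_1*\dots*\mu_k$. With probability at least $1-\beta$, the inequality in \eqref{eq:acc} holds for all $\eps\le R$. The algorithm can be run in
\[
\text{time }\ \tO\big(k(\eta+\gamma)^{-1/2}\big)\qquad\text{and memory }\ \tO\big((\eta+\gamma)^{-1/2}\big).
\]
If the input is given as $r$ mechanisms with multiplicities summing to $k$, the time is $\tO(r(\eta+\gamma)^{-1/2})$.
\end{theorem}

The output is a dominating pair in the sense of \cite{zdw}, so it remains valid under further composition. By (F2) and (F3), it can be rounded to $\tO(1)$ bits per atom at the cost of a constant factor in $\gamma$: spread it to a fine grid and round the masses down.

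\begin{theorem}[Lower bound]\label{thm:lower}
Consider any sound and accurate accountant.
\begin{enumerate}
\item[\rm(1)] For every $k$ there is an input on which each run satisfying \eqref{eq:acc} makes at least $k\big(c(\eta+\gamma)^{-1/2}-1\big)$ oracle calls. This holds even if the oracles also return the distribution functions of $\mu_i$ and $(\mu_i)_Q$.
\item[\rm(2)] Already for $k=1$, an output encoded in bits needs at least $c(\eta+\gamma)^{-1/2}-3$ bits in the worst case.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{The price of natural composition}

Algorithm~\ref{alg} makes a new approximation at each merge. R\'enyi DP and the characteristic function have the convenient property that merging is exact. The next definition isolates this property without restricting the form of the rule.

\begin{definition}[Natural accountant]
A \emph{natural accountant of size $m$} specifies, for each value of its seed, a map $\Phi$ from PLDs to $\R^m$ such that
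\begin{enumerate}
\item[\rm(i)] $\Phi(\mu*\nu)$ is a function of $\Phi(\mu)$ and $\Phi(\nu)$;
\item[\rm(ii)] $\Phi$ is continuous in total variation.
\end{enumerate}
For a composition with PLD $\mu$, the output $\tilde\delta$ is an arbitrary function of $\Phi(\mu)$ and the seed. The accountant is \emph{deterministic} if there is no seed. We place no restriction on how $\Phi$ is computed.
\end{definition}

Condition (ii) prevents a whole distribution from being encoded in the digits of one real number.

\begin{theorem}[Upper bound]\label{thm:natupper}
There is a sound and accurate natural accountant of size $\tO(\min\{\eta^{-1},\gamma^{-1/2}\})$, and a deterministic one of size $\tO(\min\{\eta^{-1},\gamma^{-2/3}\})$. Neither size depends on $k$. In both, the state consists of values $\phi_\mu(\omega+\frac{i}{2R})$ at real $\omega$ chosen in advance, and composition is pointwise multiplication.
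\end{theorem}

The small imaginary shift takes care of heavy tails and of infinite privacy loss. Since soundness holds for every seed, the frequencies can be public. Accuracy requires the mechanisms to be chosen independently of the seed.

\begin{theorem}[Lower bound]\label{thm:natlower}
Suppose that at least one of the conditions $e^{-R}\le\eta$, $\ \eta\le\gamma$, $\ \gamma\le\eta^3$ holds. Let $n=\lfloor\min\{\eta^{-1},\gamma^{-1/2}\}/200\rfloor$. If $n\ge3$, then every sound and accurate natural accountant has size
\[
m\ \ge\ \frac{n}{60\log n}-2.
\]
For deterministic natural accountants, the same holds with $n=\lfloor\min\{\eta^{-1},\gamma^{-2/3}\}/200\rfloor$.
\end{theorem}

The proofs are in Appendices~\ref{app:natupper} and~\ref{app:lower}. The lower bound uses continuity only along a finite-dimensional family of compound Poisson PLDs. It therefore also covers states built from R\'enyi divergences of finite orders and from cumulants, which are continuous on that family.

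\section{Conclusion}

Up to logarithmic factors, certifying a composition to accuracy $\eta$ in $\eps$ costs $\eta^{-1/2}$ operations per mechanism. When $\gamma$ is tiny, an exact composition rule raises the memory from $\eta^{-1/2}$ to $\eta^{-1}$. In all the regimes of Theorem~\ref{thm:natlower}, the characteristic function is an optimal representation with such a rule. Some questions remain.
\begin{itemize}
\item Our logarithmic factors are large, and we have not implemented the algorithm. We make no claim of a speedup at the accuracies used in practice.
\item Theorem~\ref{thm:natlower} does not cover $\eta^3<\gamma<\eta$ when $R<\log(1/\eta)$.
\item Theorem~\ref{thm:lower}(1) concerns the whole profile and oracle access. It leaves room for faster algorithms for explicitly listed mechanisms with few outcomes.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
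\bibitem{abg} K. Anand, A. Benford, H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.
\bibitem{bfn} K. Bringmann, N. Fischer, V. Nakos. Sparse nonnegative convolution is equivalent to dense nonnegative convolution. STOC, 2021.
\bibitem{cmp} M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
\bibitem{cm} G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
\bibitem{ctd} V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Connect the dots: tighter discrete approximations of privacy loss distributions. PoPETs, 2022.
\bibitem{dr} A. Dutt, V. Rokhlin. Fast Fourier transforms for nonequispaced data. SIAM J. Sci. Comput., 1993.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
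\bibitem{fs} V. Feldman, M. Shenfeld. Fast privacy loss accounting for random allocation via multiscale FFT. arXiv:2610.42117, 2026.
\bibitem{fll} W. Feng, L. Liu, T. Liu. On deterministically approximating total variation distance. SODA, 2024.
\bibitem{ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Faster privacy accounting via evolving discretization. ICML, 2022.
\bibitem{gopi} S. Gopi, Y. T. Lee, L. Wutschitz. Numerical composition of differential privacy. NeurIPS, 2021.
\bibitem{hikp} H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.
\bibitem{ismagilov} R. S. Ismagilov. Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. Russian Math. Surveys, 1974.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv., 1977.
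\bibitem{koskela} A. Koskela, J. J\"alk\"o, A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS, 2020.
\bibitem{maiorov} V. E. Maiorov. Trigonometric diameters of the Sobolev classes $W_p^r$ in the space $L_q$. Math. Notes, 1986.
\bibitem{mathe} P. Math\'e. Random approximation of Sobolev embeddings. J. Complexity, 1991.
\bibitem{mattner} L. Mattner. What are cumulants? Doc. Math., 1999.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. Econometrica, 2021.
\bibitem{mv} J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.
\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing, 1992.
\bibitem{sommer} D. Sommer, S. Meiser, E. Mohammadi. Privacy loss classes: the central limit theorem in differential privacy. PoPETs, 2019.
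\bibitem{ssw} B. Su, W. Su, C. Wang. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.
\bibitem{zdw} Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022. arXiv:2106.08567.
\end{thebibliography}

\appendix

\section{Properties of dilation}\label{app:dil}

\begin{proof}[Proof of Lemma~\ref{lem:dil}]
All claims are trivial for the zero measure, so we exclude it.

(1) Dilation preserves $p$, and $q(T_a\mu)=e^{-\kappa(\mu)}\int e^{-ax}d\mu_Q=q(\mu)$. The second claim holds because $\kappa(\mu*\nu)=\kappa(\mu)+\kappa(\nu)$.

(2) Write the dilation as $x\mapsto x+a(x-\ell)$, with $\ell=-\kappa(\mu)/a$. In \eqref{eq:U} for $T_a\mu$, bound the minimum by its first term when $x\le t$ and by its second term otherwise. This gives
\[
U_\mu(t)-U_{T_a\mu}(t)\ \ge\ e^t\int_{x>t}\big(1-e^{-a(x-\ell)}\big)d\mu_Q\ =\ e^t\int_{x\le t}\big(e^{-a(x-\ell)}-1\big)d\mu_Q,
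\]
where the equality holds because $q$ is preserved. If $\ell\le t$, the first integrand is nonnegative, and it is at least $1-e^{-aw}\ge aw/2$ on $[t+w,\infty)$. If $\ell>t$, the second is nonnegative, and it is at least $aw$ on $(-\infty,t-w]$.

(3) Let $\nu$ be the convolution of the $\nu_i$, and let $A_i=\int e^{-x/2}d\nu_i$. By Cauchy--Schwarz, $A_i\le\sqrt{p(\nu_i)q(\nu_i)}\le1$. We claim that
\begin{equation}\label{eq:kappa}
\kappa(\nu_i)\le CaB^2(1-A_i).
\end{equation}
If $q(\nu_i)<1/2$, this follows from $A_i\le2^{-1/2}$ and $\kappa(\nu_i)\le2aB$. Otherwise put $z=e^{x/2}-1$. For $|x|\le2B$ we have $|x|\le2(1+B)|z|$. Also $2z-x\le z^2$ for $x\ge0$, and $2z-x\le x^2/4$ for $x<0$. Since $|ax|\le1$,
\[
e^{-ax}-1\le-ax+a^2x^2\le-2az+CaB^2z^2.
\]
Under $(\nu_i)_Q$, the integral of $-z$ is $q(\nu_i)-A_i\le1-A_i$. The integral of $z^2$ is $p(\nu_i)-2A_i+q(\nu_i)\le2(1-A_i)$. Now \eqref{eq:kappa} follows from $\kappa(\nu_i)\le q(\nu_i)^{-1}\int(e^{-ax}-1)\,d(\nu_i)_Q$.

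Since $\min\{1,y\}\le\sqrt y$, we have $U_\nu(t)\le e^{t/2}\prod A_i$. If $\prod A_i\le e^{-B}$, the right side of (3) is at least $1$, and we are done. Otherwise $\sum(1-A_i)\le B$, so $\kappa(\nu)\le CaB^3$. The dilation then moves each $x\le B$ to the right by at most $\Delta=aB+CaB^3$. The points $x>B$ contribute at most $e^{R-B}$ to $U_\nu(t-\Delta)$. Hence $U_{T_a\nu}(t)\ge U_\nu(t-\Delta)-e^{R-B}$.
\end{proof}

\section{Quadrature and fast convolution}\label{app:quad}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
\textbf{Isolating the corner.} Let $\psi(u)=\frac3\pi\,\frac{\sin^4u}{u^2}$, so that $0\le\psi(u)\le\min\{1,u^{-2}\}$. From $\sin^4u=\sin^2u-\frac14\sin^22u$ we get
\[
\hat\psi(z)=3\big(1-|z|/2\big)_+-\tfrac34\big(2-|z|/2\big)_+ .
\]
Thus $\hat\psi$ vanishes for $|z|\ge4$, $\hat\psi(0)=3/2$, and $\int_0^\infty z\hat\psi(z)dz=-2$. Define $S_h(u)=\int_0^h\psi(u/y)\,dy$, which increases with $h$. Since $\hat S_h(\omega)=\int_0^hy\hat\psi(y\omega)\,dy$,
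\begin{equation}\label{eq:S}
0\le S_h(u)\le\min\{h,h^3/u^2\},\qquad \int S_h\le h^2,\qquad \hat S_h(\omega)=-2/\omega^2\ \text{ for }|\omega|\ge4/h.
\end{equation}

Let $\Pi$ be the $4$-periodic function equal to $|u|-u^2/4$ on $[-2,2]$. Its Fourier coefficient at a nonzero $\omega\in\frac\pi2\Z$ is $\frac14(-2/\omega^2)$. By \eqref{eq:S},
\[
E_1(u)=\Pi(u)-\sum_{\ell\in\Z}S_{1/n}(u+4\ell)
\]
is a $4$-periodic trigonometric polynomial with $O(n)$ frequencies, and $|E_1|\le C$. On $[-1,1]$ the terms with $\ell\ne0$ add up to at most $n^{-3}$.

Extend $G(u)+\lambda u^2/4$ from $[-1,1]$ to a $4$-periodic function with $C$-Lipschitz derivative, using a cubic on $[1,3]$. Let $E_2$ be its trigonometric interpolant at $2n+1$ equally spaced points. By Jackson's theorem and the $O(\log n)$ bound on the Lebesgue constant, its uniform error is $O(n^{-2}\log n)$.

Put $h_j=2^{-j}/n$ and $J=\lceil\log_2n\rceil$, and let $g_j=S_{h_j}-S_{h_{j+1}}\ge0$ for $0\le j<J$. Since $S_{h_J}\le n^{-2}$,
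\begin{equation}\label{eq:decomp}
\Big|F-\lambda E_1-E_2-\lambda\sum_{j<J}g_j\Big|\le C_0n^{-2}\log n\qquad\text{on }[-1,1],
\end{equation}
for an absolute constant $C_0$.

\textbf{Random periods.} Let $1\le b\le n$ be an integer, let $\tau$ be uniform on $[1,2]$, and put $L_j=\tau bh_j$. Poisson summation gives
\[
g_j^\tau(u):=\sum_{\ell\in\Z}g_j(u+\ell L_j)=\frac1{L_j}\sum_{\omega\in(2\pi/L_j)\Z}\hat g_j(\omega)e^{i\omega u}.
\]
By \eqref{eq:S}, $\hat g_j$ vanishes for $|\omega|\ge8/h_j$, so the last sum has $O(b)$ terms. Also $g_j\le g_j^\tau\le Ch_j$ on $\R$.

For $\ell\ne0$, the variable $\ell L_j$ has density $1/(|\ell|bh_j)$ between $\ell bh_j$ and $2\ell bh_j$. The indices whose interval contains a given point have one sign, and their absolute values lie in $[\ell_0,2\ell_0]$ for some integer $\ell_0\ge1$. These densities therefore add up to at most $2/(bh_j)$ at every point. It follows that, for every $u$,
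\[
\E\big[g_j^\tau(u)-g_j(u)\big]\le\frac{2}{bh_j}\int g_j\le\frac{2h_j}{b}.
\]
Define $F_\tau=\lambda E_1+E_2+\lambda\sum_jg_j^\tau+C_0n^{-2}\log n$. Then $|F_\tau|\le C$ on $\R$. By \eqref{eq:decomp} there is an absolute constant $C_1$ such that, for $u\in[-1,1]$,
\begin{equation}\label{eq:excess}
0\le F_\tau(u)-F(u)\le\frac{C_1}{n},\qquad \E F_\tau(u)-F(u)\le\frac{C_1\log n}{nb}.
\end{equation}
The coefficients of $E_2$ take one FFT, and all other coefficients have closed forms. Taking $b=n$ proves (1).

\textbf{Fixed frequencies.} Take $b=\lceil\sqrt n\,\rceil$, and let $\tilde F$ be the average of $b$ independent copies of $F_\tau$. It has $O(n+b^2\log n)$ frequencies. By \eqref{eq:excess}, $nb(\tilde F(u)-F(u))/C_1$ is a sum of independent $[0,1]$-valued variables with total mean at most $\log n$. By the Chernoff bound it exceeds $10\log n$ with probability at most $2^{-10\log n}\le n^{-6}$. Some outcome therefore obeys this bound at all $2n^4+1$ points of $n^{-4}\Z\cap[-1,1]$. All frequencies are $O(n^2)$, so Bernstein's inequality shows that $\tilde F-F$ is $O(n^2)$-Lipschitz. This proves (2).
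\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\rho=\sigma*\sigma'$ be carried by $[u,v]$, and write $w=v-u$, $p=p(\rho)$, $q=q(\rho)$. If $w=0$ or $p=0$, return $\rho$. Otherwise let $n=\lceil Ca^{-1/2}\log(1/a)\rceil$.

\textbf{Knots.} Take $n+1$ equally spaced points from $u$ to $v$. Add $\lceil n\log(2n/\beta)\rceil$ independent samples from $\rho/p$, each drawn as the sum of a sample from each factor. View these samples as images of uniform variables under the quantile function. With probability at least $1-\beta/2$, each interval $[(j-1)/n,j/n]$ contains one of the uniform variables. Then each open gap between consecutive knots has mass at most $2p/n$ and length at most $w/n$. On a gap, the mass outside it contributes to $U_\rho$ a function affine in $e^t$. By (F3), the interpolation of $U_\rho$ at the knots, affine in $e^t$ on each gap, is thus within $2wp/n^2$ of $U_\rho$.

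\textbf{Values.} The function $F(y)=(1-e^{-wy})_+/w$ is a hinge with $\lambda=1/2$. For $t\in[u,v]$, Lemma~\ref{lem:quad}(1) gives
\[
U_\rho(t)=p-w\int F\Big(\frac{x-t}w\Big)d\rho(x)\ \ge\ p-w\sum_\omega c_\omega e^{-i\omega t/w}\phi_\sigma(\omega/w)\,\phi_{\sigma'}(\omega/w).
\]
The expected deficit is at most $Cwp\,n^{-2}\log n$.

On each arithmetic progression, computing the characteristic functions and evaluating the sum at all knots are nonuniform discrete Fourier transforms. These take nearly linear time, for any inverse polynomial error relative to the $\ell_1$ norm of the input \cite{dr}. (Round the points to a grid finer than the shortest wavelength and expand the residual phases in Taylor series. Each of the logarithmically many terms is an ordinary FFT.) We compute the right side to within $wp/n^2$ and subtract this amount, so the result is still a lower bound.

Repeat this independently $O(\log(n/\beta))$ times and keep the largest value at each knot. By Markov's inequality and a union bound, with probability at least $1-\beta/2$ every deficit is at most $Cwp\,n^{-2}\log n$. At the endpoints use the exact values $U_\rho(u)=e^uq$ and $U_\rho(v)=p$.

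\textbf{The measure.} Let $V(\alpha)$ be the least concave majorant of these values on $[e^u,e^v]$, in the variable $\alpha=e^t$. By concavity of $U_\rho$, we always have $V(e^t)\le U_\rho(t)\le\min\{e^tq,p\}$. Extending $V$ by $\alpha q$ on the left and by $p$ on the right therefore keeps it concave. A concave piecewise linear function that vanishes at $0$ and is eventually constant equals $\sum_jm_j\min\{1,\alpha/\alpha_j\}$, where the $\alpha_j$ are its breakpoints and $m_j\ge0$. The measure with mass $m_j$ at $\log\alpha_j$ is thus a cover.

On the two events above, its error is at most $Cwp\,n^{-2}\log n$. Since $p\le e^vq\le e\cdot e^tq$ for $t\in[u,v]$, our choice of $n$ makes it an $a$-cover.
\end{proof}

\section{Analysis of the dilation accountant}\label{app:main}

Let $B\ge1$ be an integer and $\xi=e^{-B}$. Write $\mu^\circ$ for the restriction of a PLD $\mu$ to $[-B,B]$. The part removed on the left has $p\le\xi$, and the part removed on the right has $q\le\xi$. By (F2), $\mu\preceq\mu^\circ\preceq_{2\xi}\mu$.

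\begin{lemma}[Pieces]\label{lem:pieces}
The measure $\mu^\circ$ is the sum of a remainder of $Q$-mass at most $2\xi$ and at most $M=O(B^2)$ pieces. Each piece $\sigma$ is carried by an interval $[y,z]$ and has a \emph{margin} $w\in[0,1/2]$ such that
\[
z-y\le\min\{1/2,\ w+\xi\},\qquad \mu^\circ_Q((-\infty,y-w])\ge q(\sigma),\qquad \mu^\circ_Q([z+w,\infty))\ge q(\sigma).
\]
\end{lemma}

\begin{proof}
Cut $\mu^\circ$ from left to right into slices, splitting atoms when needed. The slices carry the following fractions of the $Q$-mass:
\[
2^{-2B},\quad 2^{-2B},2^{-2B+1},\dots,\tfrac14,\quad\tfrac14,\dots,2^{-2B+1},2^{-2B},\quad2^{-2B}.
\]
The first and last slices form the remainder. Consider any other slice, and let $[u,v]$ be the convex hull of its support. Each of $(-\infty,u]$ and $[v,\infty)$ has at least as much $Q$-mass as the slice.

If $u=v$, the slice is one piece with margin $0$. Otherwise cut it at $u+2^{-j}(v-u)$ and $v-2^{-j}(v-u)$ for $1\le j\le4B$, and at all multiples of $1/2$. An interval within $2^{-4B}(v-u)\le\xi$ of an endpoint gets margin $0$. Every other interval is at least its own length away from both $u$ and $v$, and gets its length as margin.
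\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta<\gamma/2$, we run the algorithm with both errors set to $\gamma/2$. This suffices because profiles are $1$-Lipschitz. So assume $\eta\ge\gamma/2$. The tree has $H=1+\log_2k$ levels. For a large absolute constant $C_2$, set
\[
B=\lceil R+\log(19kH/\gamma)\rceil,\qquad a=\frac{\eta}{C_2HB^3},\qquad a'=\frac{a}{2M^2}.
\]
Each call of Lemma~\ref{lem:block} uses accuracy $a'$ and failure probability $\beta/(kM^2)$. With probability at least $1-\beta$, all calls succeed.

The \emph{input} of a leaf is $\mu_i$. The input of a merge is the convolution of the outputs of its two children. We show that every node satisfies $\text{input}\preceq\text{output}$ for every seed. We also show that, if its calls succeed, there is a PLD $\nu$ supported in $[-2B,2B]$ with
\begin{equation}\label{eq:node}
\text{output}\preceq_{5\xi}T_a\nu,\qquad \nu\preceq_{4\xi}\text{input}.
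\end{equation}

\textbf{Merges.} Let the children return $\mu$ and $\mu'$. The output arises from $\mu*\mu'$ by deleting mass and taking covers, so it is a PLD that dominates the input. Take $\nu=\mu^\circ*\mu'^\circ$. The second relation in \eqref{eq:node} follows from (F1).

Let $g=U_\nu-U_{T_a\nu}$, which is nonnegative by Lemma~\ref{lem:dil}(2). Consider pieces $\sigma,\sigma'$ with intervals $I,I'$ and margins $w,w'$, and put $m=q(\sigma)q(\sigma')$. The cover of $\sigma*\sigma'$ has no error outside $I+I'$. For $t\in I+I'$, the measure $\nu_Q=\mu^\circ_Q*\mu'^\circ_Q$ gives mass at least $m$ to each of $(-\infty,t-w-w']$ and $[t+w+w',\infty)$. Hence $g(t)\ge a(w+w')me^t/2$, and the error of the cover at $t$ is at most
\[
a'(w+w'+2\xi)\,me^t\le g(t)/M^2+\xi me^t.
\]
The sum over all pairs of pieces is at most $g(t)+\xi e^t$. The terms that involve a remainder have total $Q$-mass at most $4\xi$, so deleting them costs at most $4\xi e^t$. Thus $U_{\rm output}(t)\ge U_{T_a\nu}(t)-5\xi e^t$, as required.

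\textbf{Leaves.} Let $\mu$ be obtained by spreading $\mu_i$ within each cell of the grid $\xi\Z$. By (F3), $\mu_i\preceq\mu\preceq_\xi\mu_i$, and the two profiles agree on the grid. We never list $\mu$. By \eqref{eq:U}, the intercept and slope of $U_\mu$ on a cell are cumulative masses of $\mu$ and $\mu_Q$, and two oracle calls determine them. Any quantile of $\mu_Q^\circ$ can then be found by bisection with $O(B)$ calls.

Find the pieces of $\mu$ in this way, and let $n=\lceil a'^{-1/2}\rceil$. Cut each piece $\sigma$, with interval $I$, into at most $2n$ consecutive parts, each of length at most $|I|/n$ and $Q$-mass at most $q(\sigma)/n$. Spread each part. At most one part has a nonzero error at any given $t$, so by (F3) this is an $a'$-cover of $\sigma$. Domination is again clear. The calculation for merges, with the unit mass at $0$ as a single second piece of margin $0$, gives \eqref{eq:node} with $\nu=\mu^\circ$.

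\textbf{The whole tree.} Let $\mu^{(\ell)}$ be the convolution of all outputs at level $\ell$, where the leaves are level $1$. Let $\mu^{(0)}=\mu_1*\dots*\mu_k$. The inputs at level $\ell$ convolve to $\mu^{(\ell-1)}$. By (F1), $\mu^{(0)}\preceq\mu^{(1)}\preceq\dots\preceq\mu^{(H)}=\tilde\mu$ for every seed.

Suppose that all calls succeed, and let $\nu$ now be the convolution of the measures in \eqref{eq:node} over level $\ell$. By (F1) and Lemma~\ref{lem:dil}(1), $\mu^{(\ell)}\preceq_{5k\xi}T_a\nu$ and $\nu\preceq_{4k\xi}\mu^{(\ell-1)}$. Lemma~\ref{lem:dil}(3) then gives, for all $t\le R$,
\[
\delta_{\mu^{(\ell)}}(t)\le\delta_{\mu^{(\ell-1)}}(t-CaB^3)+19ke^{R-B}\le\delta_{\mu^{(\ell-1)}}(t-\eta/H)+\gamma/H.
\]
Iterating over the $H$ levels proves \eqref{eq:acc}.

\textbf{Time and memory.} The size of a cover does not depend on the size of its input. Each node therefore outputs $\tO(\eta^{-1/2})$ atoms and takes $\tO(\eta^{-1/2})$ time. A depth-first traversal stores $O(H)$ outputs at once.

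If the input consists of $r$ runs of identical mechanisms, only $O(rH)$ nodes meet more than one run. Each of the $O(rH)$ maximal subtrees inside a run is evaluated by repeated squaring. Reusing an output is harmless, since the analysis assumes no independence between nodes. The time is then $\tO(r\eta^{-1/2})$.
\end{proof}

\section{Natural accountants from characteristic functions}\label{app:natupper}

\begin{proof}[Proof of Theorem~\ref{thm:natupper}]
Let $\theta=1/(2R)$ and $d\rho=e^{-\theta x}d\mu$, so that $\phi_\rho(\omega)=\phi_\mu(\omega+i\theta)$. These values multiply under convolution. H\"older's inequality gives $\rho(\R)\le1$ and $\int e^{-\theta x}d|\mu-\mu'|\le2^\theta\|\mu-\mu'\|_1^{1-\theta}$. The real and imaginary parts of finitely many such values therefore satisfy (i) and (ii).

With $K(u)=\min\{e^{\theta u},e^{-(1-\theta)u}\}\le e^{-\theta|u|}$, equation \eqref{eq:U} reads
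\[
U_\mu(\eps)=e^{\theta\eps}\int K(x-\eps)\,d\rho(x).
\]
For $\eps\in[0,R]$ we have $e^{\theta\eps}\le2$. For an exponential sum $\tilde K$, let $\tilde U(\eps)$ be the same expression with $\tilde K$ in place of $K$. It is determined by the values of $\phi_\rho$ at the frequencies of $\tilde K$.

Since $p(\mu),q(\mu)\le1$, we have $\rho(|x|>y)\le2e^{-\theta y}$. We can thus choose $W\ge2R$, with $W=O(R\log(R/\gamma))$, so that the region $|x-\eps|>W$ contributes at most $\gamma/100$ in absolute value to any such expression whose kernel is bounded by $CW^2$.

\textbf{Bounds in terms of $\gamma$.} The derivative of $K$ jumps by $-1$ at the origin, and $|K''|\le1$ elsewhere. Hence $F(y)=-K(Wy)/W^2$ is a hinge, with $\lambda=1/(2W)$. Take $\tilde F$ from Lemma~\ref{lem:quad} and set $\tilde K(u)=-W^2\tilde F(u/W)$. Then $\tilde K\le K$ on $[-W,W]$, so the estimate $1-\tilde U(\eps)+\gamma/50$ is always at least $\delta_\mu(\eps)$.

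With part (2) of the lemma, the excess is at most $\gamma/25+CW^2n^{-3/2}\log n$. This is at most $\gamma$ for some $n=\tO(\gamma^{-2/3})$.

With part (1), the expected excess is at most $\gamma/4$ for some $n=\tO(\gamma^{-1/2})$. The excess is then above $\gamma/2$ with probability at most $1/2$. Take the minimum of $O(\log(R/(\beta\gamma)))$ independent estimates. With probability at least $1-\beta$, its excess is at most $\gamma/2$ at every point of $\frac\gamma2\Z\cap[0,R]$. For other $\eps$, return the value at the nearest grid point below $\eps$. This is sound and accurate, because $\delta_\mu$ is nonincreasing and $1$-Lipschitz.

\textbf{The bound in terms of $\eta$.} We may assume $\eta\ge\gamma$, since otherwise the bounds above are smaller. Let $Y\sim\mathcal N(\eta/2,s^2)$ with $s=\eta/\sqrt{8\log(8/\gamma)}$. Then $\Pr[Y\notin[0,\eta]]\le\gamma/4$, so
\[
U_\mu(\eps-\eta)-\gamma/4\le\E\,U_\mu(\eps-Y)\le U_\mu(\eps)+\gamma/4.
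\]
The middle term equals $e^{\theta\eps}\int K_s(x-\eps)d\rho(x)$, where $K_s(u)=\E[e^{-\theta Y}K(u+Y)]$. We have
\[
0\le K_s(u)\le Ce^{-\theta|u|},\qquad |\hat K_s(\omega)|\le C\theta^{-1}e^{-s^2\omega^2/2}.
\]
The $2W$-periodization of $K_s$ is thus bounded by $C$, and it is within $Ce^{-\theta W}$ of $K_s$ on $[-W,W]$. Truncating its Fourier series at a frequency $\tO(1/s)$ gives a bounded exponential sum $\tilde K$ with $\tO(1/\eta)$ terms and $|\tilde K-K_s|\le\gamma/100$ on $[-W,W]$. Then $|\tilde U(\eps)-\E\,U_\mu(\eps-Y)|\le\gamma/25$. The deterministic estimate $1-\tilde U+\gamma/2$ is therefore sound and accurate.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{General accountants}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $\sigma$ has constant density $d$ on an interval of length $w$ inside $[0,1]$. On that interval, as a function of $\alpha=e^t$, $U_\sigma$ has second derivative $-d/\alpha^2\le-d/e^2$. Consequently,
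\begin{equation}\label{eq:curv}
\text{spreading $\sigma$ lowers $U_\sigma$ by at least $cdw^2$ on the middle half of the interval.}
\end{equation}
Note also that \eqref{eq:acc} implies $\tilde\delta\le\delta_\mu+\eta+\gamma$.

(1) Let each of the $k$ oracles describe the PLD with mass $1-1/(2k)$ at $0$ and density $1/k$ on $[1/2,1]$. Fix a run that satisfies \eqref{eq:acc}, and let $n_i$ be the number of calls to oracle $i$. These calls cut $[1/2,1]$ into at most $n_i+1$ intervals. Form $\mu_i'$ by spreading the mass in the middle half of each interval. No oracle answer changes, so the same seed produces the same $\tilde\delta$ on the input $\mu_1',\dots,\mu_k'$. By \eqref{eq:curv} and the convexity of $w\mapsto w^3$,
\[
\int_{1/2}^1\big(U_{\mu_i}-U_{\mu_i'}\big)dt\ge\frac{c}{k(n_i+1)^2}.
\]
Replace the factors one at a time. At each step the convolution of the other factors has mass at least $1/2$ at $0$. So, by \eqref{eq:conv}, $\mu'=\mu_1'*\dots*\mu_k'$ satisfies $\delta_{\mu'}-\delta_\mu\ge\frac12\sum_i(U_{\mu_i}-U_{\mu_i'})$. Soundness on the new input gives $\delta_{\mu'}\le\tilde\delta\le\delta_\mu+\eta+\gamma$. Integrating and using Jensen's inequality, we get $\eta+\gamma\ge c\,(1+\frac1k\sum n_i)^{-2}$.

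(2) Cut the uniform distribution on $[0,1]$ into $n$ equal cells, and spread an arbitrary subset of them. By \eqref{eq:curv}, the profile at the midpoint of a cell takes one of two values, at least $c/n^2$ apart, according to whether that cell was spread. Take the largest $n$ with $c/n^2>\eta+\gamma$. A sound output satisfying \eqref{eq:acc} then determines the subset. Some seed succeeds on at least half of the $2^n$ subsets, so it has at least $2^{n-1}$ distinct outputs.
\end{proof}

\subsection{Natural accountants}

We first show that a continuous state with an exact composition rule is blind to a large linear space of perturbations. Inequalities between vectors are coordinatewise.

\begin{lemma}[Linearization]\label{lem:lin}
Let $\Psi:(0,\infty)^n\to\R^m$ be continuous. Suppose that $\Psi(x)=\Psi(y)$ implies $\Psi(x+z)=\Psi(y+z)$ for all $z\ge0$. Fix $b\in(0,\infty)^n$ and let $X=\{x:x>b\}$. There is a subspace $V$ of codimension at most $m$ such that $\Psi(x)=\Psi(x')$ whenever $x,x'\in X$ and $x'-x\in V$.
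\end{lemma}

\begin{proof}
Let $V$ be the set of $v$ such that $\Psi(x+sv)=\Psi(x)$ whenever $s\in\R$ and $x,x+sv\in X$. It is closed under scaling. It is also closed under addition. Indeed, $X$ is open and convex, so a segment in direction $u+v$ can be followed inside $X$ by small alternating steps along $u$ and $v$. It remains to show that $V$ meets every subspace $Y$ of dimension $m+1$ nontrivially.

For small $r>0$, the Borsuk--Ulam theorem gives $y_r\in Y$ with $\|y_r\|=r$ and $\Psi(b-y_r)=\Psi(b+y_r)$. By the hypothesis, $\Psi(x)=\Psi(x+2y_r)$ for all $x\ge b-y_r$. Let $r\to0$ along a sequence on which $y_r/r$ converges to a unit vector $u\in Y$.

Suppose that $x,x+su\in X$, where by symmetry $s>0$. Let $N_r=\lfloor s/(2r)\rfloor$. The points $x+2jy_r$, for $0\le j\le N_r$, approach the segment from $x$ to $x+su$ uniformly. This segment is a compact subset of $X$, so for small $r$ all these points exceed $b-y_r$. Hence $\Psi(x+2N_ry_r)=\Psi(x)$. By continuity, $\Psi(x+su)=\Psi(x)$, so $u\in V$.
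\end{proof}

Next we find perturbations that have a spike and almost nothing to its right. The profile is then nearly flat near the spike, and the slack $\eta$ is of little help to the accountant.

\begin{lemma}[One-sided spikes]\label{lem:kernel}
Let $n\ge2$, and let $V\subseteq\R^n$ have codimension $d\ge1$. For all but at most $15d\log n$ indices $t\in\{1,\dots,n\}$, there is $v\in V$ with
\[
\sum_{j<t}v_j^2\le1,\qquad |v_t-1|\le n^{-3},\qquad |v_j|\le n^{-3}\quad\text{for }j>t.
\]
\end{lemma}

\begin{proof}
Write $V$ as the kernel of a $d\times n$ matrix of rank $d$, with columns $a_j$. Let $\zeta=n^{-6}$ and
\[
M_t=\sum_{j\le t}a_ja_j^\top+\zeta\sum_{j>t}a_ja_j^\top,\qquad \ell_t=a_t^\top M_{t-1}^{-1}a_t.
\]
The matrix determinant lemma gives $\prod_t(1+(1-\zeta)\ell_t)=\det M_n/\det M_0=n^{6d}$. Each index with $\ell_t>1$ contributes a factor of at least $3/2$, so there are at most $15d\log n$ such indices.

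For any other $t$, let $w_j=1$ for $j<t$ and $w_j=\zeta$ for $j\ge t$. Put $z_j=w_ja_j^\top M_{t-1}^{-1}a_t$. Then $\sum_jz_ja_j=a_t$ and $\sum_jz_j^2/w_j=\ell_t\le1$. The vector $v=e_t-z$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:natlower}]
Suppose, for a contradiction, that $m+2<n/(60\log n)$.

\textbf{The family.} Let $g_j=R-\frac12+\frac{j}{2n}$ for $0\le j\le n$. For $x\in[0,\infty)^n$, let $\mu_x$ be the law of $\sum_{j\ge1}g_jN_j$, where the $N_j$ are independent Poisson variables with means $x_j$. This is a PLD, because it is supported on $[0,\infty)$. It is continuous in $x$, and $\mu_x*\mu_y=\mu_{x+y}$. For each seed, Lemma~\ref{lem:lin} therefore applies to $\Psi(x)=\Phi(\mu_x)$.

Write $|x|=\sum x_j$, $y=\sum x_je^{-g_j}$ and $f(u)=(1-e^{-u})_+$. Any two jumps add up to more than $R$. So for $0\le\eps\le R$, the profile of $\mu_x$ is
\begin{equation}\label{eq:cp}
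\delta_x(\eps)=e^{-|x|}\Big[\sum_jx_jf(g_j-\eps)+\big(e^{|x|}-1-|x|\big)-e^\eps\big(e^y-1-y\big)\Big].
\end{equation}

\textbf{Two mechanisms with the same state.} Let $s=1/n$ if $\gamma\le\eta^3$, and $s=1/2$ otherwise. Fix a seed and apply Lemma~\ref{lem:lin} with $b_j=s/(2n^2)$. Intersect $V$ with the two hyperplanes $\sum v_j=0$ and $\sum v_je^{-g_j}=0$. By Lemma~\ref{lem:kernel}, at least $3n/4$ indices $t$ have a spike $v$ in this subspace. For such a $t$, define
\[
\begin{array}{lll}
A=s/n, & x_j=s/n^2+A\,\mathbf 1\{j<t\} & \text{in the randomized case},\\[2pt]
A=s/\sqrt n, & x_j=s/n^2+A|v_j|\,\mathbf 1\{j<t\} & \text{in the deterministic case}.
\end{array}
\]
Let $x'=x+Av$. In both cases $x,x'>b$ and $|x|\le2s\le1$. Thus $\mu_x$ and $\mu_{x'}$ have the same state. They also have the same values of $|x|$ and $y$.

\textbf{Their profiles are far apart.} Take $\eps=g_{t-1}$. Only indices $j\ge t$ contribute to the sum in \eqref{eq:cp}, and $f(g_j-\eps)\le1/2$ for them. Therefore
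\begin{equation}\label{eq:signal}
\delta_{x'}(\eps)-\delta_x(\eps)\ge\frac Ae\Big(f\Big(\frac1{2n}\Big)-\frac1{2n^2}\Big)\ge\frac{A}{11n}.
\end{equation}
We have $\eta\le1/(200n)$, and $e^y-1-y\le y^2\le4s^2e^{1-2R}$. By \eqref{eq:cp}, the slope of $\delta_x$ on $[\eps-\eta,\eps]$ is at most $\sum_{j\ge t-1}x_j+e^Ry^2\le2A+11s^2e^{-R}$ in absolute value. Hence
\begin{equation}\label{eq:slack}
\delta_x(\eps-\eta)+\gamma-\delta_x(\eps)\le2\eta A+11\eta s^2e^{-R}+\gamma.
\end{equation}

Put $\Delta=A/(200n)$. Then $\eta A\le\Delta$ and $\Delta\ge s/(200n^2)$. We check that $\gamma\le2\Delta$ and $\eta s^2e^{-R}\le\Delta$.
\begin{itemize}
\item If $\gamma\le\eta^3$, then $\Delta\ge1/(200n^3)$. Both bounds follow from $\eta\le1/(200n)$.
\item Otherwise $s=1/2$. The definition of $n$ gives $\gamma\le(200n)^{-2}$ in the randomized case and $\gamma\le(200n)^{-3/2}$ in the deterministic case, so $\gamma\le2\Delta$. If $\eta\le\gamma$, then $\eta s^2e^{-R}\le\gamma/4\le\Delta$. If $e^{-R}\le\eta$, then $\eta s^2e^{-R}\le\eta^2/4\le\Delta$.
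\end{itemize}
The right side of \eqref{eq:slack} is thus at most $15\Delta<A/(11n)$. Soundness on $\mu_{x'}$ and \eqref{eq:signal} now give
\[
\tilde\delta(\eps)\ge\delta_{x'}(\eps)>\delta_x(\eps-\eta)+\gamma.
\]
So \eqref{eq:acc} fails on $\mu_x$ for this seed, which settles the deterministic case.

In the randomized case, $x$ depends only on $t$ and not on the seed. Every seed fails on at least three quarters of these $n$ fixed inputs. On one of them the accountant therefore fails with probability at least $3/4>\beta$, a contradiction.
\end{proof}

\end{document}
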